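# The Exact Order of the Period-Aware Gain of Planar Nonlinear Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The period-aware asymptotic gain (PAG) is the worst response of a system to bounded inputs of a given period $T$ and arbitrary waveform. We determine its order for nonlinear resonators, without assuming convergence to a periodic solution. Consider a planar Hamiltonian oscillator with small damping $\delta\ge0$ and a compact annulus of closed orbits on which the frequency has nonzero derivative, the damping dissipates on average, and the input couples to the first harmonic. For large $T$, the least amplitude of a $T$-periodic input that drives some solution across the annulus is $\delta+\sqrt{\delta/T}+T^{-3/2}$, up to constant factors. For $\ddot x+\delta\dot x+x^3=u$ started at rest, we find the gain up to absolute constants for every amplitude, period and damping. The undamped case is a sharp quantitative form of Morris's boundedness theorem. A lightly damped phase-locked loop serves as an example.

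## I. Introduction

A bounded disturbance that repeats itself should do less harm than an arbitrary one. The *period-aware asymptotic gain* (PAG) of Ponomarev, Gröll and Hagenmeyer [1] measures how much less. It refines the classical *asymptotic gain* (AG), and one of its purposes is to quantify resonance in nonlinear systems.

In [1] the PAG is computed for linear systems (see also [2]) and bounded from above for contractive nonlinear ones. Other nonlinear frequency responses [3], [4] likewise presuppose a unique periodic steady state. This leaves out a weakly damped oscillator at finite amplitude, whose responses can be multiple or chaotic. Yet there the AG is least informative, since it blows up as the damping vanishes.

We prove matching upper and lower estimates in this situation.

- **A threshold law** (Theorems 1 and 2). Take a planar Hamiltonian oscillator with damping $\delta$ and a compact annulus of closed orbits satisfying twist, dissipation and coupling conditions (Assumptions 1–3). For large $T$ and small $\delta\ge0$, the least amplitude of a $T$-periodic input that carries some solution across the annulus is of the order
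$$\varepsilon(T,\delta):=\delta+\sqrt{\delta/T}+T^{-3/2}.\tag{1}$$
The least input energy per period is of the order $\delta+T^{-2}$. Thus periodicity acts as an extra damping of size $T^{-2}$.

- **A complete gain formula** (Theorem 3). For $\ddot x+\delta\dot x+x^3=u$ started at rest, the gain over $T$-periodic inputs bounded by $r$ is
$$\Gamma(r,T,\delta):=r^{1/3}+\min\Big\{r^{2/3}T,\ \Big(\frac{r^2T}{\delta}\Big)^{1/4},\ \Big(\frac r\delta\Big)^{1/2}\Big\}\tag{2}$$
up to absolute constants, for all $r,T>0$ and $\delta\ge0$. For $\delta=0$ the last two entries are read as $\infty$.

The closest earlier work concerns Littlewood's boundedness problem. Without damping, a bounded input can produce an unbounded solution [5]. Morris [6] showed that a continuous *periodic* input cannot do so for the cubic oscillator. His theorem has been extended to many potentials [7], [8], and very slow and very fast forcing are studied in [9]. To our knowledge, the sharp dependence of the bound on amplitude and period has not been determined. For damped equations there are ultimate bounds [10], [11], but they do not use periodicity. The last term of (1) is what Chirikov's heuristic overlap criterion [12] suggests.

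The proofs adapt three known ideas. A maximal Fourier inequality selects a frequency at which the input is harmless, as in Kiselev's work on linear Schrödinger equations [13]. Strong twist lets us prescribe the itinerary of a solution, as in the anti-integrable limit [14]. Rudin–Shapiro signs keep a sum of many tones small, as in Boyd's multitone signals [15].

Section III sets up the problem. The upper estimate is proved in Section IV and the worst-case input is built in Section V. Section VI treats the cubic oscillator and Section VII the phase-locked loop of [1].

## II. Preliminaries

We use the following notation:

- $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\hat\beta(k)=\frac1{2\pi}\int_{\mathbb T}\beta(\theta) e^{-ik\theta}d\theta$;
- inputs are measurable and bounded, and $\|u\|_2^2=\int_0^T|u|^2dt$ for a $T$-periodic $u$;
- $c$, $C$ and the constants in $O(\cdot)$ may change from line to line and never depend on $T$, $\delta$ or $u$;
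- $P\asymp Q$ means $cQ\le P\le CQ$.

Three published results are needed.

**Carleson–Hunt inequality** [16, Ch. 6]. For $u\in L^2(0,T)$ let $U(\xi)=\sup_{0\le t\le T}\big|\int_0^tu(s)e^{i\xi s}ds\big|$. Then
$$\int_{\mathbb R}U(\xi)^2d\xi\le C\|u\|_2^2 .\tag{3}$$

**Moser's twist theorem** [17]. There are $k_0\in\mathbb N$ and $\eta_0>0$ with the following property. Let a smooth embedding of $\mathbb T\times[-5,5]$ into $\mathbb T\times\mathbb R$ be within $\eta_0$ in $C^{k_0}$ of $(\theta,y)\mapsto(\theta+\alpha+y,\,y)$. Suppose that every simple closed curve around the cylinder meets its image. Then there is an invariant $C^1$ graph $y=\psi(\theta)$ with $|\psi'|\le1$. The constants do not depend on $\alpha$, which can be removed by shifting $y$ by at most $\pi$.

**Rudin–Shapiro signs** [18]. There are signs $\sigma_0,\sigma_1,\ldots\in\{\pm1\}$ such that, for any block of $M$ consecutive indices, any positive monotone weights $c_j$ and any real $t$,
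$$\Big|\sum_j\sigma_jc_je^{ijt}\Big|\le C\sqrt M\,\max_jc_j .\tag{4}$$
For dyadic blocks and unit weights this is the classical bound with $C=\sqrt2$. Any block is a union of at most two dyadic blocks of each length, and summation by parts inserts the weights.

## III. Period-Aware Gain of an Oscillator

### A. Definition

Consider the system
$$\dot z=\nabla^\perp\big(H+u\cdot G\big)(z)+\delta\big(D_0(z)+D_1(z)u\big),\tag{5}$$
where $z\in\mathbb R^2$, $u\in\mathbb R^m$, $\delta\ge0$, $\nabla^\perp=(\partial_2,-\partial_1)$, and $H,G,D_0,D_1$ are $C^\infty$. It includes $\ddot x+\delta\dot x+V'(x)=u$, with $z=(x,\dot x)$ and $G=-x$.

**Definition 1.** For a set $\mathcal X_0$ of initial states, the *PAG* $\gamma_T(r)$ is the supremum of $\limsup_{t\to\infty}|z_1(t)|$ over $z(0)\in\mathcal X_0$ and all $T$-periodic $u$ with $\|u\|_\infty\le r$. Dropping periodicity gives the *AG*.

In [1] each signal is measured by the separate magnitudes of its mean and its oscillating part. Their sum lies between one and three times the magnitude used here, so the distinction does not affect our estimates.

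### B. Weakly Damped Scenario

Let $\mathcal A$ be a compact annulus filled by regular closed level curves $H=E$, with $E_0\le E\le E_1$ increasing outward. These curves are periodic orbits of $\dot z=\nabla^\perp H$. Let $\omega(E)>0$ be their angular frequency and $\theta\in\mathbb T$ a smooth phase, so that $\dot\theta=\omega$ along them.

**Assumption 1** (twist). $\omega'(E)\ne0$ on $[E_0,E_1]$.

**Assumption 2** (dissipation). The mean of $\nabla H\cdot D_0$ with respect to $\theta$ is negative on every orbit in $\mathcal A$.

**Assumption 3** (coupling). The first component $G_1$ of $G$ has $\hat G_1(1)\neq0$ on every orbit in $\mathcal A$.

For $\ddot x+\delta\dot x+V'(x)=u$ the last two assumptions are automatic. Indeed, $\nabla H\cdot D_0=-\dot x^2$, and if $\theta$ is measured from a turning point, then $x$ is even in $\theta$ and strictly monotone on $[0,\pi]$.

By Assumption 1, $(\theta,\omega)$ are coordinates on $\mathcal A$. In them (5) reads
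$$\dot\theta=\omega+u\cdot f+\delta(f_0+u\cdot f_1),\qquad \dot\omega=u\cdot g+\delta(g_0+u\cdot g_1),\tag{6}$$
with smooth coefficients depending on $(\theta,\omega)$. Here $g=-\omega\,\omega'(E)\,\partial_\theta G$ has zero mean in $\theta$, and $g_0=\omega'(E)\,\nabla H\cdot D_0$.

**Definition 2.** A solution *crosses* $\mathcal A$ if it lies on the inner boundary at some time and on the outer boundary at a later time.

No limit is placed on the duration of a crossing.

### C. Why three terms?

The following heuristics are not used in the proofs. Let $r=\|u\|_\infty$. Any crossing must overcome friction, which requires $r\gtrsim\delta$.

An input applied only once needs energy $\int|u|^2\gtrsim\delta$. A periodic input has infinite energy, but the oscillator changes frequency as it climbs and so profits from each harmonic essentially once. This suggests $r^2T\gtrsim\delta$.

Finally, about $T$ harmonics lie in the frequency range of $\mathcal A$, and their typical size is at most $r/\sqrt T$. Each opens a resonance of width about $(r/\sqrt T)^{1/2}$. These widths reach the spacing $1/T$ when $r\gtrsim T^{-3/2}$.

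## IV. Upper Estimate

In this section we may suppose that $\omega$ increases outward. Otherwise replace $(\theta,\omega)$ by $(-\theta,-\omega)$; we use only that $\omega$ is bounded away from zero. By Assumption 2, the mean of $g_0(\cdot,\omega)$ is then $-b(\omega)$ with $b\ge c>0$.

### A. A Harmless Frequency

**Lemma 1.** *For every $T$-periodic $u$ there is $\nu$ in the middle third of the frequency range of $\mathcal A$ such that*
$$\Big|\int_{t_0}^{t}u(s)e^{ik\nu s}ds\Big|\le C|k|\,\|u\|_2\tag{7}$$
*for all integers $k\ne0$ and all $t_0\le t\le t_0+T$.*

*Proof.* By (3), $\int_{\mathbb R}\sum_{k\ne0}k^{-2}U(k\nu)^2d\nu\le C\|u\|_2^2$. Hence the integrand is at most $C\|u\|_2^2$ at some $\nu$ in the middle third. The interval $[t_0,t]$ splits into at most two pieces, each within one period. By periodicity each piece contributes at most $2U(k\nu)$. ∎

Near this frequency, the forced system behaves like the averaged unforced one.

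**Lemma 2.** *Let $u$ and $\nu$ be as in Lemma 1. Let $1\le\tau\le T$ and $\delta=\mu/\tau^2$ with $0\le\mu\le1$. For any $t_0$ put*
$$s=\frac{t-t_0}\tau,\quad \varphi=\theta-\nu(t-t_0),\quad y=\tau(\omega-\nu),\quad \eta=\tau\|u\|_2+\frac1\tau .$$
*If $\eta$ is small enough, then on $|y|\le5$ the flow from time $0$ to time $s\in[0,1]$ is*
$$(\varphi,y)\mapsto\big(\varphi+sy-\tfrac12\mu bs^2,\ y-\mu bs\big)+O(\eta),\qquad b=b(\nu).\tag{8}$$
*The error is bounded in $C^{k_0}$ with respect to $(\varphi,y,\mu)$.*

*Proof.* With primes denoting $d/ds$, system (6) becomes
$$\varphi'=y+\tau u\cdot f+\frac\mu\tau(f_0+u\cdot f_1),\qquad y'=\tau^2u\cdot g+\mu(g_0+u\cdot g_1),$$
where the coefficients are evaluated at $(\nu\tau s+\varphi,\ \nu+y/\tau)$. Work in the region $|y|\le7+\max b$, which lies inside $\mathcal A$ for small $\eta$. Call a term *negligible* if its $C^{k_0}$ norm in $(\varphi,y,\mu)$ has integral $O(\eta)$ over $0\le s\le1$.

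By the Cauchy–Schwarz inequality, $\int_0^1\tau|u|\,ds\le\sqrt\tau\,\|u\|_2\le\eta$. So $\varphi'-y$ and $\mu u\cdot g_1$ are negligible. Replacing the argument $\nu+y/\tau$ by $\nu$ in $g$ and $g_0$ changes $y'$ by $O(\tau|u|+1/\tau)$ in $C^{k_0}$, which is also negligible. Therefore $y'=-\mu b+\partial_sF$ up to negligible terms, where
$$F(s,\varphi,\mu)=\int_0^s\Big[\tau^2u\cdot g(\nu\tau s_1+\varphi,\nu)+\mu\big(g_0(\nu\tau s_1+\varphi,\nu)+b\big)\Big]ds_1 .$$

Expand $g(\cdot,\nu)$ in its Fourier series. It has no constant term and its coefficients decay faster than any power. By (7), the first part of $F$ is $O(\tau\|u\|_2)$ in $C^{k_0+1}$. The second part is $O(1/\tau)$, because $g_0+b$ has zero mean. Thus $F=O(\eta)$ in $C^{k_0+1}$, uniformly in $s$.

Set $\tilde y=y-F$. The additional terms $F$ and $\varphi'\partial_\varphi F$ are negligible, so $(\varphi,\tilde y)'=(\tilde y,-\mu b)$ up to negligible terms. Gronwall's inequality, applied to this system and successively to its variational equations, keeps the solutions in the chosen region and gives (8). ∎

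### B. The Barrier

**Theorem 1.** *Under Assumptions 1 and 2 there are $c,T_0>0$ such that, for $T\ge T_0$ and $0\le\delta\le1/T_0$, no solution crosses $\mathcal A$ if the input is $T$-periodic and satisfies*
$$\|u\|_2^2\le c\,(\delta+T^{-2})\qquad\text{or}\qquad\|u\|_\infty\le c\,\varepsilon(T,\delta).$$

*Proof.* Assume the first inequality and take $\tau=\min\{T,\delta^{-1/2}\}$. Then $\eta\le\sqrt{2c}+T_0^{-1/2}$ is as small as we wish.

*Case $\delta T^2\ge1$.* Here $\mu=1$. A crossing solution has a last time $t_0$ with $\omega=\nu$ before it reaches the outer boundary. By (8) it stays within $O(1/\tau)$ of $\nu$ until $t_0+\tau$, and then $y=-b+O(\eta)<0$. It must pass through $\omega=\nu$ again, a contradiction.

*Case $\delta T^2<1$.* Here $\tau=T$. Keep $u$ fixed and let $P_\mu$ be the period map for damping $\mu/T^2$. By Lemma 2,
$$P_\mu(\theta,y)=\big(\theta+\nu T+y-\tfrac12\mu b,\ y-\mu b\big)+O(\eta)$$
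in $C^{k_0}$ with respect to $(\theta,y,\mu)$. The map $P_0$ comes from a Hamiltonian flow in the plane. It preserves the area enclosed by a curve around the annulus, so every such curve meets its image. Moser's theorem gives a $P_0$-invariant graph $\mathcal C=\{y=\psi(\theta)\}$ with $|\psi'|\le1$.

Let $(\theta_\mu,y_\mu)$ be the image of a point of $\mathcal C$ under $P_\mu$. The quantity $y_\mu-\psi(\theta_\mu)$ vanishes at $\mu=0$, and its derivative in $\mu$ is at most $-b+b/2+O(\eta)<0$. Hence $P_\mu(\mathcal C)$ lies on or inside $\mathcal C$ for all $\mu\in[0,1]$.

Now take $\mu=\delta T^2$ and let $\mathcal C_t$, $0\le t\le T$, be the image of $\mathcal C$ under the flow. By (8) these curves lie in the interior of $\mathcal A$ and surround its inner boundary. By uniqueness, a solution that is inside $\mathcal C_t$ at time $t$ is inside $\mathcal C_T$ at time $T$, and therefore inside $\mathcal C$. The argument repeats in every period, so no solution crosses.

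It remains to treat the second inequality. After decreasing $c$, it implies either the first inequality or $\|u\|_\infty\le2c\delta$. In the latter case choose a smooth $Q(\theta,\omega)$ with $\omega\,\partial_\theta Q=g_0+b$. Then in $\mathcal A$
$$\frac d{dt}(\omega-\delta Q)=-\delta b+O(|u|+\delta^2)\le0$$
for small $c$ and $\delta$. A crossing would increase $\omega-\delta Q$, so there is none. ∎

## V. Lower Estimate

The worst-case input consists of short bursts separated by pauses. A burst changes the frequency of the oscillator by an amount that depends on its phase. During a pause, the twist spreads nearby solutions over all phases. We can then select solutions that climb a ladder of frequencies, one rung per burst. Each burst recurs in every period, so it must serve many rungs.

### A. The Waveform

Let $K$ be a large number. Until it is fixed in the proof of Theorem 2, all constants are independent of $K$. Put
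$$S=\big\lceil K^5(1+T\sqrt\delta)\big\rceil,\qquad L=\frac TS,\qquad h=\frac{40}L,\qquad \ell=\frac1{Kh}.$$
Then
$$h\le80K^5\big(T^{-1}+\sqrt\delta\big),\qquad \delta L\le h/K.\tag{9}$$
For fixed $K$, the step $h$ is as small as we wish if $T$ is large and $\delta$ is small.

A *ladder* is a sequence of frequencies $\nu_n\ge K^2h$, called *rungs*, with $\nu_n=\nu_0\pm nh$ for $0\le n\le N$ (one fixed sign) and $\nu_n=\nu_N$ for $n>N$.

Divide time into *slots* $[nL,(n+1)L]$. The last $2\ell$ time units of a slot form its *burst*. Define $w=0$ outside the bursts. In the $n$th burst, with $t\in[-\ell,\ell]$ measured from its center, let
$$w(t)=Kh^2\chi(t/\ell)\Big(\sum_j\sigma_j\frac{\cos\lambda_jt}{\lambda_j}+\frac{\sin\nu_Nt}{\nu_N}\Big).\tag{10}$$
Here $\chi\ge0$ is a fixed smooth even function supported in $(-1,1)$ with $\int\chi=2$. The tones $\lambda_0<\lambda_1<\cdots$ are the rungs $\nu_k$ with $0\le k<N$ and $k\equiv n\pmod S$. They form a possibly empty arithmetic progression with step $\Delta=Sh$. Formula (10) depends only on $n$ modulo $S$, so $w$ is $T$-periodic.

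**Lemma 3.** *Let the $n$th burst contain $M$ tones, including the sine, and write $\nu=\nu_n$. For large $K$ the following hold on this burst:*
$$|w|\le Ch/K,\qquad |w^{(p)}|\le CKh^2\sqrt M\,\max_k\nu_k^{\,p-1}\quad(p=0,1,2),\tag{11}$$
$$\Big|\nu\int_{-\ell}^tw(s)e^{ik\nu s}ds\Big|\le Ch\qquad(k\in\mathbb Z\setminus\{0\},\ |t|\le\ell),\tag{12}$$
$$\Big|\nu\int_{-\ell}^{\ell}w(s)e^{i\nu s}ds\Big|\ge h/2.\tag{13}$$

*Proof.* For real $\xi$, let $\sum'$ omit the at most two tones with $|\lambda_j-\xi|<\Delta$. Group the others into the blocks $2^q\Delta\le\pm(\lambda_j-\xi)<2^{q+1}\Delta$, $q\ge0$. Each block has at most $2^q$ terms, so (4) gives
$$\Big|{\sum_j}'\sigma_j\frac{e^{i\lambda_jt}}{\lambda_j-\xi}\Big|\le\frac C\Delta,\qquad \Big|\sum_j\sigma_j\frac{e^{i\lambda_jt}}{\lambda_j}\Big|\le\frac C{K^2h}.\tag{14}$$
The second bound is the case $\xi=0$ of the first, together with $\lambda_j,\Delta\ge K^2h$. Both also hold for any block of consecutive tones.

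The first estimate in (11) follows from (14). The second follows from (4), the product rule and $1/\ell\le\min_k\nu_k$.

For (12), write each tone as a sum of two exponentials. Up to conjugation and constant factors, a tone $\lambda$ contributes
$$Kh^2\,\frac\nu\lambda\int_{-\ell}^t\chi(s/\ell)\,e^{i(\lambda-\xi)s}ds,\qquad\xi=\pm k\nu.\tag{15}$$
If $|\lambda-\xi|\ge\nu/2$, integration by parts bounds (15) by $CKh^2/\lambda\le Ch/K$. Otherwise $\lambda\ge\nu/2$, and (15) is at most $CKh^2\ell=Ch$. This handles the sine and the tones omitted from $\sum'$.

For the remaining tones, use
$$\frac\nu{\lambda(\lambda-\xi)}=\frac\nu\xi\Big(\frac1{\lambda-\xi}-\frac1\lambda\Big),\qquad\Big|\frac\nu\xi\Big|\le1.$$
By (14), the function $\sum'\sigma_j(\nu/\lambda_j)e^{i(\lambda_j-\xi)s}$ has a primitive bounded by $C/(K^2h)$. One integration by parts shows that these tones together contribute $O(h/K)$. This proves (12).

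Since $\chi$ is even, the real part of the integral in (13) comes only from the cosines, and the imaginary part only from the sine. If $n<N$, then $\nu$ is one of the $\lambda_j$, and it is the only tone omitted for $\xi=\nu$. Its resonant term equals $\frac12Kh^2\ell\int\chi=h$. All other cosine terms total $O(h/K)$ by the preceding bounds. If $n\ge N$, then $\nu=\nu_N$, and the imaginary part is $Kh^2\int\chi(s/\ell)\sin^2\nu s\,ds=h+O(h/K)$. ∎

If the rungs are bounded by a constant, then $N\le C/h$. Since $S=Th/40$, we have $M\le2+C/(h^2T)$, and (9) gives
$$h^2\sqrt M\le C\big(h^2+h/\sqrt T\big)\le CK^{10}\,\varepsilon(T,\delta)\qquad(T\ge1).\tag{16}$$

### B. Climbing the Ladder

Let $\beta_n$ be real functions on $\mathbb T$ with zero mean, uniformly bounded in $C^3$, and with $|\hat\beta_n(1)|\ge8$. On the $n$th burst define
$$F_n(t,\varphi)=\nu_n\int_{-\ell}^tw(s)\,\beta_n(\nu_ns+\varphi)\,ds .$$
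By (12) there is $R$, depending only on the $C^3$ bound, such that $|F_n|+|\partial_\varphi F_n|\le(R-2)h$.

Consider a continuous family of trajectories $(\theta,\omega)$, indexed by a compact interval, with $\theta$ lifted to $\mathbb R$. Suppose that in slot $n$, as long as $|\omega-\nu_n|\le Rh$,
$$\dot\theta=\omega+e_1,\qquad\dot\omega=\nu_nw\,\beta_n(\theta)+e_2,\qquad\int|e_1|\,dt\le\frac CK,\qquad\int|e_2|\,dt\le\frac{Ch}K,\tag{17}$$
where the integrals are taken within the slot. The family *straddles* $\nu$ at a given time if its values of $\omega$ fill exactly $[\nu-h/2,\nu+h/2]$ and its values of $\theta$ lie in an interval of length $8$.

**Lemma 4.** *Suppose that the family straddles $\nu_0$ at some time in $[0,L/4]$ and satisfies (17) afterwards. If $K$ is large, then from that time on one of its trajectories satisfies $|\omega-\nu_n|\le Rh$ in slot $n$, for every $n$.*

*Proof.* Suppose that a subfamily straddles $\nu_n$ in the first quarter of slot $n$. A pause of length between $L/2$ and $L$ follows, during which $\omega$ changes by $O(h/K)$. At its end, the phases of the two trajectories that began with extreme frequencies differ by at least
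$$hL/2-8-O(1/K)=12-O(1/K)>2\pi .$$
Pass to a closed subinterval of indices on which the phases fill an interval of length exactly $2\pi$. On it $|\omega-\nu_n|\le h$.

During the burst put $\varphi=\theta-\nu_nt$. As long as $|\omega-\nu_n|\le Rh$,
$$\int|\dot\varphi|\,dt\le2Rh\ell+\frac CK=O(1/K),\qquad\frac d{dt}\big(\omega-F_n(t,\varphi)\big)=e_2-\dot\varphi\,\partial_\varphi F_n .$$
Therefore
$$\omega(t)=\omega(-\ell)+F_n\big(t,\varphi(-\ell)\big)+O(h/K).\tag{18}$$
For large $K$ this gives $|\omega-\nu_n|<Rh$, so by continuity (18) holds throughout the burst.

A real function $F$ with zero mean satisfies $\max F\ge|\hat F(1)|$, because $\max F-F$ is nonnegative and has mean $\max F$. Apply this to $\pm F_n(\ell,\cdot)$. By (13), $F_n(\ell,\cdot)$ takes a value at least $4h$ and a value at most $-4h$.

All phases $\varphi(-\ell)$ modulo $2\pi$ are present in the family. So at the end of the burst its frequencies cover $[\nu_n-2h,\nu_n+2h]$, while its phases lie in an interval of length $2\pi+O(1/K)\le8$. Since $|\nu_{n+1}-\nu_n|\le h$, a closed subinterval of indices straddles $\nu_{n+1}$ at the start of slot $n+1$.

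By induction we obtain nested compact intervals of indices. Any point of their intersection gives the required trajectory. ∎

**Theorem 2.** *Under Assumptions 1 and 3 there are $C,T_0>0$ such that the following hold for $T\ge T_0$ and $0\le\delta\le1/T_0$.*

*(a) For some smooth $T$-periodic input with $\|u\|_\infty\le C\varepsilon(T,\delta)$, some solution starts strictly inside the inner boundary of $\mathcal A$ and, for all large times, circulates outside the outer boundary.*

*(b) For some smooth $T$-periodic input with $\|u\|_2^2\le C(\delta+T^{-2})$, some solution crosses $\mathcal A$.*

*Proof.* The assumptions persist on a slightly larger annulus. Fix two orbits in its interior, one strictly inside the inner boundary of $\mathcal A$ and one strictly outside the outer boundary. Let the ladder start at the frequency of the first and end within $h$ of the frequency of the second. The condition $\nu_n\ge K^2h$ holds for small $h$.

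Take $u=(Aw,0,\dots,0)$, and let $\beta_n$ be the first component of $A\,g(\cdot,\nu_n)/\nu_n$. By Assumption 3, a fixed large $A$ gives $|\hat\beta_n(1)|\ge8$. System (6) then has the form (17) with
$$e_1=O(|w|+\delta),\qquad e_2=O(h|w|+\delta).$$
Over one slot $\int|w|\,dt\le C/K^2$ by (11), and $\delta L\le h/K$ by (9). So the integral bounds in (17) hold.

Now fix $K$ large enough for Lemmas 3 and 4, and then choose $T_0$ so that $h$ is small. The segment $\theta=0$, $|\omega-\nu_0|\le h/2$ straddles $\nu_0$. Lemma 4 gives a solution that ends up within $Rh$ of $\nu_N$ forever, and its phase tends to infinity by (17). The amplitude bound follows from (11) and (16). This proves (a).

For (b), delete the sine from (10). It was needed only in the slots $n\ge N$, so a solution still reaches the last rung. The bursts of one period now contain $N$ tones in total. By (11),
$$\|u\|_2^2\le C\ell h^4N\le Ch^2\le C(\delta+T^{-2}).\qquad∎$$

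**Remark 1.** Without periodicity, the crossing threshold is of order $\delta$. Indeed, the last step in the proof of Theorem 1 does not use the period, and we may let $T\to\infty$ in Theorem 2. By (1), periodicity improves the threshold by an unbounded factor exactly when $\delta T\to0$. The leading term of (1) is $T^{-3/2}$ for $\delta\le T^{-2}$, then $\sqrt{\delta/T}$ for $T^{-2}\le\delta\le T^{-1}$, and $\delta$ beyond that.

**Remark 2.** The threshold is the cost of *reaching* a large oscillation. Taking $N=0$ shows that amplitude $O(\delta+T^{-2})$ suffices to *sustain* one. The restriction on initial states in Definition 1 is therefore essential.

## VI. The Cubic Oscillator

Consider
$$\ddot x+\delta\dot x+x^3=u,\qquad a:=(x^4+2\dot x^2)^{1/4}.\tag{19}$$
Here the ladder can be extended all the way down to the state of rest, and scaling removes all restrictions on the parameters.

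**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $r,T>0$ and $\delta\ge0$, with $\Gamma$ given by (2).*

*(a) For every $T$-periodic input with $\|u\|_\infty\le r$, every solution of (19) satisfies*
$$\sup_{t\ge0}a(t)\le C\big(a(0)+\Gamma(r,T,\delta)\big).$$

*(b) For some such input, the solution with $x(0)=\dot x(0)=0$ satisfies $\limsup_{t\to\infty}|x(t)|\ge c\,\Gamma(r,T,\delta)$.*

*In particular, $\gamma_T(r)\asymp\Gamma(r,T,\delta)$ for $\mathcal X_0=\{0\}$.*

*Proof.* The substitution $x(t)=\alpha\tilde x(\alpha t)$ preserves the form of (19) and replaces
$$(a,\ r,\ T,\ \delta,\ \Gamma)\quad\text{by}\quad(a/\alpha,\ r/\alpha^3,\ \alpha T,\ \delta/\alpha,\ \Gamma/\alpha).\tag{20}$$
The free frequency is proportional to $a$, so Assumptions 1–3 hold on the annulus $1\le a\le2$.

*Step 1: proof of (a).* Rescale so that $a(0)+\Gamma=\kappa$, a small absolute constant. We must show that $a(t)\le C$. From (2) we get $r\le\kappa^3$ and $r\le\kappa\,\varepsilon(T,\delta)$. Let $T_0$ come from Theorem 1.

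If $\delta\le1/T_0$ and $T\ge T_0$, Theorem 1 gives $a(t)\le2$. If $\delta\le1/T_0$ and $T<T_0$, replace $T$ by a multiple in $[T_0,2T_0]$. Since $r\le\kappa^3$, Theorem 1 applies again.

If $\delta>1/T_0$, put $W=x^4+\dot x^2+(\dot x+\delta x)^2$. Then
$$\dot W=-2\delta(\dot x^2+x^4)+u(4\dot x+2\delta x)\le-2\delta\big(\dot x^2+x^4-2T_0|\dot x|-|x|\big).$$
This is negative outside a fixed ball, which we may take to contain the initial state. On that ball $W\le C\delta^2$. Hence $\delta^2x^2/2\le W\le C\delta^2$ for all $t\ge0$, and $|x|\le C$. The equation $\ddot x+\delta\dot x=O(1)$ then gives $|\dot x|\le C$.

*Step 2: a ladder reaching down to low frequencies.* We claim that, for large $T$ and small $\delta$, some $T$-periodic input with $\|u\|_\infty\le C_*\varepsilon(T,\delta)$ produces $\limsup|x|\ge c$ from rest. Here $C_*\ge1$ is an absolute constant. Steps 2 and 3 prove this claim.

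Take the rungs $\nu_n=(K^2+n)h$, and let $N$ be the first index with $\nu_N\ge1$. Use the input
$$u=A(\ddot w+\delta\dot w)+v,$$
where $v$ is a starting pulse chosen in Step 3. Pass to the moving frame $\xi=x-Aw$, as in the Kramers–Henneberger transformation [19]. Then
$$\ddot\xi+\xi^3=\Phi:=-3A\xi^2w-3A^2\xi w^2-A^3w^3-\delta\dot\xi+v .$$

Let $X$ be the solution of $X''+X^3=0$ with least period $2\pi$, $X(0)=0$ and $X'(0)>0$. Put $B=X^4+2X'^2$, a constant. The coordinates $\xi=\omega X(\theta)$, $\dot\xi=\omega^2X'(\theta)$ give
$$\dot\theta=\omega-\frac{\Phi X(\theta)}{B\omega^2},\qquad\dot\omega=\frac{\Phi X'(\theta)}{B\omega}.$$

Set $\beta_n=-3AX^2X'/B=AX'''/B$ for all $n$. This function has zero mean. Since $X$ has the sign of $\sin\theta$, we have $\hat X(1)\ne0$, and a fixed $A$ gives $|\hat\beta_n(1)|\ge8$.

Let $|\omega-\nu_n|\le Rh$. For large $K$ and small $h$, (11) gives $|w|\le h\le\nu_n/2\le\omega\le2$. The equations therefore have the form (17) with
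$$e_1=O\big(|w|+\delta+|v|/\nu_n^2\big),\qquad e_2=O\big(h|w|+\delta+|v|/\nu_n\big),\tag{21}$$
uniformly in $n$. The terms with $w$ and $\delta$ satisfy the integral bounds, as in Theorem 2.

*Step 3: the starting pulse.* For a small absolute constant $s_0$ and a parameter $p\in[1/16,1]$, let
$$v(t)=4pX'(0)\,\nu_0^3/s_0\qquad\text{for }0\le t\le s_0/\nu_0 .$$
Let $v=0$ on the rest of the period, and extend $v$ periodically. The first pulse ends before $L/4$, and $w=0$ during it.

After the scaling (20) with $\alpha=\nu_0$, the pulse has duration $s_0$ and integral $4pX'(0)$, and the damping is at most $1$. As $s_0\to0$, the state reached from rest therefore tends to $\theta=0$, $\omega/\nu_0=2\sqrt p$, uniformly in $p$ and in the damping. So for a fixed small $s_0$, the solutions indexed by some closed interval of values of $p$ straddle $\nu_0$ at the end of the pulse.

The pulse recurs in the slots $n=S,2S,\dots$. There $\nu_n\ge\min\{Sh,1\}\ge K^5h$ for small $h$. Each pulse has $\int|v|\,dt\le C\nu_0^2=CK^4h^2$, so the terms with $v$ in (21) also satisfy the bounds in (17).

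Fix $K$ large. Lemma 4 gives a value of $p$ for which eventually $\omega=1+O(h)$ and $\theta\to\infty$. Since $x=\omega X(\theta)+O(h)$, we get $\limsup|x|\ge c$. Moreover $\|v\|_\infty\le Ch^3$, so (11) and (16) give $\|u\|_\infty\le C_*\varepsilon(T,\delta)$. The claim is proved.

*Step 4: proof of (b).* The constant input $u=r$ gives $\limsup|x|\ge r^{1/3}$. Indeed, the solution is bounded by (a), so the long-time mean of $x^3$ equals $r$.

Rescale so that the minimum in (2) equals $3C_*$. Then each term of (1) is at most $r/(3C_*)$, so $C_*\varepsilon(T,\delta)\le r$. If $r$ is below a small absolute constant, then $T$ is large, $\delta$ is small and $\Gamma\le C$, and the claim gives (b). Otherwise $\Gamma\le Cr^{1/3}$ and the constant input suffices. ∎

**Remark 3.** For $\delta=0$, Theorem 3 states that
$$\sup_{t\ge0}a(t)\le C\big(a(0)+\|u\|_\infty^{1/3}+T\|u\|_\infty^{2/3}\big),$$
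and that the dependence on amplitude and period is optimal. This is the quantitative form of Morris's theorem [6].

## VII. Example

### A. A Lightly Damped Phase-Locked Loop

Consider the synchronization circuit studied in [1], with bandwidth $\omega_c$ and damping factor $\zeta$. Measure time in units of $1/\omega_c$ and put $\delta=2\zeta$. The phase error $q$ and the scaled frequency error $p$ obey
$$\dot q=p+\delta e,\qquad\dot p=e,\qquad e=-\sin q+u_1\cos q+u_2\sin q,\tag{22}$$
where $u$ is the perturbation of the grid voltage.

**Corollary 1.** *Fix $0<q_0<q_1<\pi$ and let*
$$\mathcal X_0=\{(q,p):\ |q|<\pi,\ \ p^2/2-\cos q<-\cos q_0\}.$$
*There are $c,C,T_0>0$ such that the following hold for $T\ge T_0$ and $0\le\delta\le1/T_0$.*

- *If $r\le c\,\varepsilon(T,\delta)$, then every $T$-periodic input bounded by $r$ keeps $|q(t)|<q_1$ for all $t\ge0$ and all initial states in $\mathcal X_0$. In particular, the loop never slips a cycle.*
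- *If $r\ge C\varepsilon(T,\delta)$, then $\gamma_T(r)\ge q_1$.*

*Proof.* System (22) has the form (5) with $H=p^2/2-\cos q$, $G=(-\sin q,\cos q)$ and $D_0=(-\sin q,0)$. Let $\mathcal A$ consist of the pendulum orbits with amplitudes in $[q_0,q_1]$.

The pendulum's period has positive derivative with respect to energy, which is Assumption 1. Assumption 2 holds because $\nabla H\cdot D_0=-\sin^2q$. If $\theta$ is measured from the right turning point, then $\sin q$ has the sign of $\cos\theta$, which gives Assumption 3. Now apply Theorems 1 and 2. ∎

The corollary concerns light damping and long periods. The well-damped tuning used for the numerical results of [1] lies outside this range.

### B. Comparison with Linear and Harmonic Analysis

For small $\delta>0$, the linearization of (22) has eigenvalues $-\delta/2\pm i\omega_d$, where $\omega_d=\sqrt{1-\delta^2/4}$. Its gain over $T$-periodic inputs is the $L^1(0,T)$ norm of the periodized impulse response [1], [2].

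If $\omega_dT$ is an even multiple of $\pi$, this norm is of order $1/\delta$. If it is an odd multiple, the norm is of order $\min\{T,1/\delta\}$. The linear model thus predicts a phase error of order one at input amplitude $\delta$ in the first case and $\delta+1/T$ in the second. For $\delta\asymp T^{-2}$ these predictions are $T^{-2}$ and $T^{-1}$, while the true threshold is $T^{-3/2}$ in both cases. Linearization can therefore err by a factor of order $\sqrt T$ in either direction.

Testing with sinusoids near resonance also misses the threshold. Enlarge $T_0$ so that it exceeds all natural periods in $\mathcal A$. A sinusoid of period at most $T_0$ also has a period in $[T_0,2T_0]$. By Theorem 1 it cannot cause a crossing unless its amplitude exceeds a constant independent of $\delta$. The inputs of Theorem 2 cause one with amplitude tending to zero as $T\to\infty$ and $\delta\to0$.

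## VIII. Conclusions

For weakly damped planar oscillators satisfying the twist, dissipation and coupling conditions, and for long periods, the tolerance to $T$-periodic disturbances is $\delta+\sqrt{\delta/T}+T^{-3/2}$ in amplitude and $\delta+T^{-2}$ in energy per period, up to constants. For the cubic oscillator started at rest, the order of the gain is determined for all parameter values.

The constants are not explicit. In Theorems 1 and 2 they depend on the annulus, so for the phase-locked loop we have not shown that an input of size $O(\varepsilon)$ produces an actual cycle slip. Passage through the separatrix and networks of several oscillators are natural next cases.

## References

[1] A. Ponomarev, L. Gröll, and V. Hagenmeyer, "Period-aware asymptotic gain with application to a periodically forced synchronization circuit," arXiv:2603.24600, 2026.

[2] I. Karafyllis, "On the relation of IOS-gains and asymptotic gains for linear systems," arXiv:2001.06636, 2020.

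[3] A. Pavlov, N. van de Wouw, and H. Nijmeijer, "Frequency response functions for nonlinear convergent systems," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[4] J. P. J. Krebbekx, R. Tóth, and A. Das, "Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma," arXiv:2611.39593, 2026.

[5] J. E. Littlewood, "Unbounded solutions of $\ddot y+g(y)=p(t)$," *J. London Math. Soc.*, vol. 41, 1966.

[6] G. R. Morris, "A case of boundedness in Littlewood's problem on oscillatory differential equations," *Bull. Austral. Math. Soc.*, vol. 14, 1976.

[7] R. Dieckerhoff and E. Zehnder, "Boundedness of solutions via the twist-theorem," *Ann. Scuola Norm. Sup. Pisa*, vol. 14, 1987.

[8] M. Levi, "Quasiperiodic motions in superquadratic time-periodic potentials," *Comm. Math. Phys.*, vol. 143, 1991.

[9] M. Bartuccelli, G. Gentile, and J. A. Wright, "Stable dynamics in forced systems with sufficiently high/low forcing frequency," arXiv:1506.08012, 2015.

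[10] W. S. Loud, "Boundedness and convergence of solutions of $x''+cx'+g(x)=e(t)$," *Duke Math. J.*, vol. 24, 1957.

[11] M. Ghisi, C. Giraudo, M. Gobbino, and A. Haraux, "Sharp ultimate velocity bounds for the general solution of some linear second order evolution equation with damping and bounded forcing," arXiv:2003.11579, 2020.

[12] B. V. Chirikov, "A universal instability of many-dimensional oscillator systems," *Phys. Rep.*, vol. 52, 1979.

[13] A. Kiselev, "Absolutely continuous spectrum of one-dimensional Schrödinger operators and Jacobi matrices with slowly decreasing potentials," *Comm. Math. Phys.*, vol. 179, 1996.

[14] S. Aubry and G. Abramovici, "Chaotic trajectories in the standard map. The concept of anti-integrability," *Physica D*, vol. 43, 1990.

[15] S. Boyd, "Multitone signals with low crest factor," *IEEE Trans. Circuits Syst.*, vol. 33, 1986.

[16] L. Grafakos, *Modern Fourier Analysis*, 3rd ed. Springer, 2014.

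[17] J. Moser, "On invariant curves of area-preserving mappings of an annulus," *Nachr. Akad. Wiss. Göttingen Math.-Phys. Kl. II*, pp. 1–20, 1962.

[18] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[19] W. C. Henneberger, "Perturbation method for atoms in intense light beams," *Phys. Rev. Lett.*, vol. 21, 1968.
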